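# A short proof and a correction of the regularity criterion in the filter method for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filter methods treat a nonlinear complementarity problem (NCP) by minimizing $\frac12\sum_i[x_iF_i(x)]^2$ subject to $x\ge0$ and $F(x)\ge0$. Wang, Gu and Wang stated that a KKT point of this problem solves the NCP if and only if it is regular (or strictly regular). We settle this statement by reading the signs in one identity. The strictly regular version holds as stated. The regular version is false as stated, as a two-dimensional example shows. It holds once one alternative is deleted from the definition, and it holds with the original definition if the multiplier of $x_i\ge 0$ is positive whenever $x_i=F_i(x)=0$. We also give short proofs that a KKT point with a row sufficient Jacobian is a solution, and that the level sets are bounded for strongly monotone functions and uniform $P$-functions.

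**MSC:** 90C33; 90C30

**Keywords:** Nonlinear complementarity problem; Filter method; KKT point; Regular point; Level set

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Its applications are surveyed in [4]. Several authors, for example [9, 10], solve it by applying the filter technique of Fletcher and Leyffer [6] to

$$\min\ \Phi(x)=\frac12\sum_{i=1}^n[x_iF_i(x)]^2\quad\text{subject to}\quad F(x)\ge0,\ x\ge0. \tag{1.2}$$

These algorithms find KKT points of (1.2), so one needs to know when such a point solves (1.1).

For other reformulations, this question was answered through regularity conditions by Moré [8], De Luca, Facchinei and Kanzow [2], and Facchinei and Kanzow [3]. Wang, Gu and Wang [11] carried the approach over to (1.2). Their main result, [11, Theorem 3], says that a KKT point solves (1.1) if and only if it is regular (or strictly regular). Their proof, the only one we know, uses a rearrangement lemma, a four-case description of the multipliers, a permuted block form of the KKT system, and a separate contradiction for each notion of regularity.

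We replace these steps by the single identity (4.1), all of whose terms have the same sign. The vector to which we apply it is the one used in [11], and pairing the stationarity equation with a sign-restricted vector is the technique of [2, 3, 8]. The simplification is that no decomposition of the system is needed and all notions of regularity are handled at once.

The identity also reveals that **the regular half of [11, Theorem 3] is false as printed**, so that half cannot be proved in its original form. We prove the strictly regular half with no added assumption, correct the regular half, and give a counterexample to the uncorrected statement.

Section 2 fixes the definitions, and Sect. 3 treats conditions on the Jacobian. Section 4 contains the main theorem and does not depend on Sect. 3. Level sets are bounded in Sect. 5, and the counterexample is in Sect. 6.

*Notation:* $F'(x)$ is the Jacobian and $\nabla F(x)=F'(x)^T$. We write $\circ$ for the componentwise product, $e_i$ for the $i$th unit vector, $y_S$ for the subvector indexed by $S$, and $\|\cdot\|$ for the Euclidean norm. Vector inequalities are componentwise.

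## 2 Preliminaries

Since $\nabla\Phi(x)=\nabla F(x)\,(x\circ x\circ F(x))+x\circ F(x)\circ F(x)$, a feasible point $x$ of (1.2) is a *KKT point* when there are $\mu,\nu\ge0$ with $\mu\circ F(x)=0$, $\nu\circ x=0$ and

$$\nabla F(x)\,z=\nu-x\circ F(x)\circ F(x),\qquad\text{where } z=x\circ x\circ F(x)-\mu. \tag{2.1}$$

Every solution of (1.1) is a KKT point, with $\mu=\nu=0$.

For feasible $x$ we use the index sets of [11]. Let $R=\{i: x_iF_i(x)>0\}$. Its complement $C$ is the union of

$$C_1=\{i:x_i>0=F_i(x)\},\quad C_2=\{i:x_i=0<F_i(x)\},\quad C_3=\{i:x_i=0=F_i(x)\}.$$

Thus $x$ solves (1.1) exactly when $R=\emptyset$.

The remaining notions are not needed for the main theorem.

**Definition 1** The map $F$ is

1. *monotone* if $(x-y)^T[F(x)-F(y)]\ge0$ for all $x,y$, and *strongly monotone* if the left side is at least $\omega\|x-y\|^2$ for some fixed $\omega>0$;
2. a *$P$-function* if $\max_i(x_i-y_i)[F_i(x)-F_i(y)]>0$ for all $x\ne y$, and a *uniform $P$-function* if the left side is at least $\omega\|x-y\|^2$ for some fixed $\omega>0$.

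In both cases $\omega$ is called the modulus.

**Definition 2** A square matrix $M$ is a *$P$-matrix* (*$P_0$-matrix*) if its principal minors are positive (nonnegative). It is *row sufficient* [1] if $z\circ M^Tz\le0$ implies $z\circ M^Tz=0$.

A positive semidefinite matrix is row sufficient, because the entries of $z\circ M^Tz$ have a nonnegative sum. Fiedler and Pták [5] proved that $M$ is a $P$-matrix if and only if $\max_i z_i(Mz)_i>0$ for all $z\ne0$. Applied to $M^T$, this shows that $P$-matrices are row sufficient too.

## 3 Sufficient conditions

The following argument is the one that Cottle, Pang and Venkateswaran [1] used for the quadratic program of a linear complementarity problem, adapted to (1.2).

**Theorem 1** *A KKT point $x$ of (1.2) solves (1.1) if $F'(x)$ is row sufficient, in particular if $F'(x)$ is positive semidefinite or a $P$-matrix.*

*Proof* Multiply the $i$th equation of (2.1) by $z_i$. Since $\mu_iF_i(x)=\nu_ix_i=0$,

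$$z_i(\nabla F(x)z)_i=-[x_iF_i(x)]^3-\mu_i\nu_i\le0 .$$

Row sufficiency forces equality for every $i$, so $x_iF_i(x)=0$. □

If (1.1) is solvable, its solutions are the global minimizers of (1.2). For solvable problems, Theorem 1 therefore contains [11, Theorems 1 and 2].

**Corollary 1** *If $F$ is monotone or a uniform $P$-function, the KKT points of (1.2) are exactly the solutions of (1.1).*

*Proof* Apply Definition 1 to $x+td$ and $x$, divide by $t^2$, and let $t\to0$. This gives $d^TF'(x)d\ge0$ or $\max_i d_i(F'(x)d)_i\ge\omega\|d\|^2$, respectively. Hence $F'(x)$ is positive semidefinite or a $P$-matrix, and Theorem 1 applies. □

## 4 Regular conditions

Fix a feasible point $x$. Call $z$ a *test vector* if $z_R>0$, $z_C\le0$, and $z$ has a positive entry. Call $y$ *admissible* if $y_R\ge0$ and $y_{C_2\cup C_3}\le0$.

**Definition 3** The point $x$ is

1. *strictly regular* if for each test vector $z$ some admissible $y$ satisfies $y^T\nabla F(x)z>0$;
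2. *properly regular* if for each test vector $z$ some admissible $y$ with $y_R\ne0$ satisfies $y^T\nabla F(x)z\ge0$;
3. *regular* if for each test vector $z$ some admissible $y$ with $y_R\ne0$ or $y_{C_3}\ne0$ satisfies $y^T\nabla F(x)z\ge0$.

Items 1 and 3 are [11, Definition 3]. Item 2 is item 3 without the alternative $y_{C_3}\neq0$, and it is in line with the earlier definition in [2].

**Theorem 2** *Let $x$ be a KKT point of (1.2) with multipliers $\mu,\nu$. The following are equivalent:*

* *(a) $x$ solves (1.1);*
* *(b) $x$ is strictly regular;*
* *(c) $x$ is properly regular.*

*If $\nu_i>0$ for all $i\in C_3$, in particular if $C_3=\emptyset$, they are also equivalent to:*

* *(d) $x$ is regular.*

*Proof* If $R=\emptyset$, then $x$ is a solution and there is no test vector, so (a)–(d) all hold.

Let $R\ne\emptyset$, so that (a) fails. The vector $z$ in (2.1) is a test vector, since $z_i=x_i^2F_i(x)>0$ on $R$ and $z_i=-\mu_i\le0$ on $C$. As $\nu_i=0$ whenever $x_i>0$, equation (2.1) gives

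$$y^T\nabla F(x)z=\sum_{i\in C_2\cup C_3}\nu_i\,y_i-\sum_{i\in R}x_iF_i(x)^2\,y_i. \tag{4.1}$$

For admissible $y$, every term on the right contributes a nonpositive amount, so (b) fails. Some contribution is negative if $y_R\ne0$, so (c) fails. When $\nu_{C_3}>0$, some contribution is also negative if $y_{C_3}\ne0$, so (d) fails. □

**Remark 1** The equivalence of (a) and (b) is the strictly regular half of [11, Theorem 3]. The regular half claims that (a) and (d) are equivalent with no condition on $\nu$. The gap in its proof is the strict inequality [11, (4.7)], which can fail when $y_R=0$ and $\nu$ vanishes on the support of $y_{C_3}$.

**Remark 2** The vector $z$ in the proof has $z_{C_2}=0$, because $\mu\circ F(x)=0$. Theorem 2 therefore remains true if Definition 3 is imposed only on test vectors with $z_{C_2}=0$.

With this restriction, proper regularity is the weakest possible replacement for regularity. The next result shows that, when it fails, no condition on the Jacobian and the index sets alone can guarantee that a KKT point is a solution.

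**Proposition 1** *Let $x$ be feasible. Suppose some test vector $z$ with $z_{C_2}=0$ satisfies $y^T\nabla F(x)z<0$ for all admissible $y$ with $y_R\ne0$. Then there are an affine map $G$ with $G'=F'(x)$ and a KKT point $u$ of problem (1.2) for $G$ such that $u$ has the same index sets as $x$ and does not solve the NCP for $G$.*

*Proof* Put $w=-\nabla F(x)z$. Taking $y=e_i$ with $i\in R$ gives $w_R>0$. Taking $y=e_i-se_j$ with $j\in C$ and $s\to+\infty$ gives $w_C\le0$. For $j\in C_1$ we may also let $s\to-\infty$, so $w_{C_1}=0$. Define

$$(u_i,g_i,\mu_i,\nu_i)=\begin{cases}\big((z_i^2/w_i)^{1/3},\ (w_i^2/z_i)^{1/3},\ 0,\ 0\big),& i\in R,\\[2pt] \big(x_i,\ F_i(x),\ -z_i,\ -w_i\big),& i\in C,\end{cases}$$

and let $G(v)=g+F'(x)(v-u)$. Then $u$ is feasible for $G$ and has the same index sets as $x$. In particular $R\neq\emptyset$, so $u$ is not a solution. Moreover $\mu,\nu\ge0$ and $\mu\circ g=\nu\circ u=0$. Finally, $u\circ u\circ g-\mu=z$ and $\nu-u\circ g\circ g=-w$, so (2.1) holds for $G$ at $u$. □

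## 5 Boundedness of level sets

In [11, Theorem 4], boundedness is proved by contradiction from an unbounded sequence. Comparing $x$ with the origin, a standard coercivity device (see [7]), is shorter and gives an explicit radius.

**Theorem 3** *If $F$ is a uniform $P$-function with modulus $\omega$, then for all $x\in\mathbb R^n$,*

$$\|x\|\le\frac{\|F(0)\|}{\omega}+\frac{(2\Phi(x))^{1/4}}{\sqrt\omega}.$$

*If $F$ is strongly monotone with modulus $\omega$, the same bound holds with $\omega/n$ in place of $\omega$. In both cases every level set of $\Phi$ is bounded.*

*Proof* For a uniform $P$-function, some index $i$ satisfies

$$\omega\|x\|^2\le x_iF_i(x)-x_iF_i(0)\le\sqrt{2\Phi(x)}+\|F(0)\|\,\|x\|.$$

Solving this quadratic inequality for $\|x\|$ and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ gives the bound. A strongly monotone map is a uniform $P$-function with modulus $\omega/n$, since the largest of $n$ numbers is at least their mean. □

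## 6 Some examples

**Example 1** Let $n=2$ and

$$F_1(x)=1+(x_1-1)^3,\qquad F_2(x)=x_1-1+x_2^3 .$$

This is a $P$-function: in Definition 1, use $i=1$ if $x_1\ne y_1$ and $i=2$ otherwise. The NCP has the solution $(0,1)^T$.

At $x^*=(1,0)^T$ we have

$$F(x^*)=\begin{pmatrix}1\\0\end{pmatrix},\qquad \nabla F(x^*)=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad R=\{1\},\qquad C_3=\{2\}.$$

So $x^*$ is feasible and is not a solution. Take $\mu=(0,1)^T$ and $\nu=0$. Then $z=(1,-1)^T$, and both sides of (2.1) equal $(-1,0)^T$. Hence $x^*$ is a KKT point.

The vector $y=(0,-1)^T$ is admissible and satisfies $y_{C_3}\ne0$ and $y^T\nabla F(x^*)=0$. Hence $x^*$ is regular. This disproves the regular half of [11, Theorem 3], and shows that the condition on $\nu$ in Theorem 2 cannot be dropped.

**Remark 3** Example 1 also contradicts three corollaries in [11], each of which concludes that a KKT point is a solution.

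1. Corollary 2 there assumes that $F$ is a $P$-function, as it is here.
2. Corollary 3 there assumes that each $t$ with $t_{C_2}=0$ and $t_{R\cup C_3}\ne0$ has an index $i\in R\cup C_3$ with $t_i\ne0$ and $t_i(\nabla F(x^*)t)_i\ge0$. Here one can take $i=2$ if $t_2\ne0$ and $i=1$ otherwise.
3. Corollary 4 there assumes that $F'(x^*)$ is a $P_0$-matrix and $\mu_{C_1}=0$. Here all principal minors vanish and $C_1=\emptyset$.

**Example 2** Deleting the cubic terms gives the affine map $F(x)=(1,\ x_1-1)^T$, which has the same value and Jacobian at $x^*$. Thus $x^*$ is again a regular KKT point that is not a solution. It is now even a global minimizer of (1.2), because feasibility implies $x_1\ge1$ and so $\Phi(x)\ge\frac12=\Phi(x^*)$.

## 7 Conclusion

The regularity criterion for (1.2) follows from the signs in (4.1). A KKT point solves the NCP exactly when it is strictly regular, and exactly when it is properly regular. Regularity in the sense of [11] suffices when $\nu_{C_3}>0$. Without that condition it can fail to suffice, even for a $P$-function or an affine map.
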